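# Why Does Distribution Matching Align Domains: An Entropy Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds explain why aligned representations are useful, but they do not show that training produces them. Matching objectives are nonconvex, and descent toward a fixed target distribution can be trapped. We prove that this obstruction disappears when the domains are treated symmetrically. For normalized representations and any smooth rotation-invariant class of critics, including deep networks, a soft-optimal critic that detects a domain shift also forces the representations to gain entropy. Two global guarantees follow. First, for overparameterized encoders with enough data and a large enough penalty, every local minimum of the domain-adversarial objective is approximately aligned. Second, adversarial gradient layers align unseen domains using polynomially many source domains and samples, without collapse and without any assumed relation between the domains. For kernel critics, we also prove global convergence of simultaneous stochastic gradient descent–ascent, with batch size one and a dimension-free rate. Finally, random rotations make per-sample distribution matching globally convergent.

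## I. Introduction

Predictors trained in a few environments often deteriorate in new ones. A standard remedy in domain generalization (DG) is to penalize differences between the representation distributions of the domains, using an adversarial critic [1], a kernel [2], or sorted samples [3]. Risk bounds support this practice [4]. In particular, Dong et al. [3] bound the expected target-domain gap by $M\sqrt{I(R;D)/2}+2L^*$. Here $R$ is the representation, $D$ is a random domain, $M$ bounds the loss, and $L^*$ is the best risk attainable from $R$.

Such bounds apply once alignment has been achieved, and they leave open whether training achieves it. Gradient methods might stop at a spurious minimum, cycle against the critic, or collapse the representation. They might also align only the observed domains, or fail when the dimension exceeds the batch size, a concern raised in [3].

Existing convergence theory mostly moves one distribution toward a fixed target. Its global results need a Gaussian or uniform target [5]–[8], a special kernel [9], one dimension [10], or modified dynamics [11], [12]. Some restriction is necessary, since stable spurious equilibria exist even for smooth densities [13].

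In DG, however, no domain is a fixed target. We show that this symmetry yields global guarantees for general distributions and general critic architectures. Our contributions are the following:

- **Entropy production.** The entropy gained by two domains that move against a critic controls that critic's advantage (Theorem III.2).
- **No spurious minima.** Every second-order stationary point of the domain-adversarial objective, with a shared overparameterized encoder, is approximately aligned (Theorem III.3).
- **Alignment of unseen domains.** Polynomially many source domains and samples suffice, for any distribution over domains whose representations have finite expected entropy (Theorem III.5).
- **Algorithms without oracles.** Simultaneous gradient reversal with a kernel critic converges globally (Theorem IV.1). So does a randomly rotated version of the per-sample distribution matching (PDM) of [3] (Theorem IV.2).

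## II. Problem Setting

Except in Section IV-B, representations lie on the unit sphere $\mathcal R\subset\mathbb R^n$, with $n\ge3$. We write $\sigma$ for its uniform law and $\nabla,\nabla^2,\Delta$ for its intrinsic gradient, Hessian and Laplacian. We abbreviate $\int u\,d\mu$ by $\mu(u)$.

Domains are drawn from a distribution $\nu$, and an initial encoder gives domain $D$ a representation law $\mu_D$. We measure collapse by the negative entropy
$$H(\mu)=\mathrm{KL}(\mu\,\|\,\sigma),$$
which is large when $\mu$ concentrates on a set of small volume.

**Critics.** Fix a smooth, concave, 1-Lipschitz function $a$ with $a(0)=0$. For a critic $f:\mathcal R\to\mathbb R$ in a class $\mathcal F$, put $u_f=a\circ f$ and
$$J(f)=\mu(u_f)+\mu'(u_{-f}),\qquad \mathrm{Adv}(\mu,\mu')=\sup_{f\in\mathcal F}J(f).$$
The *linear payoff* $a(x)=x$ gives an integral probability metric. The *logistic payoff* $a(x)=\log\frac{2}{1+e^{-x}}$ gives the domain classifier of [1].

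**Main Assumptions.**

**Assumption II.1.** $\mathcal F$ consists of smooth functions and carries a probability measure $\pi$. Both $\mathcal F$ and $\pi$ are invariant under $f\mapsto-f$ and under $f\mapsto f\circ Q$ for $Q\in SO(n)$.

**Assumption II.2.** For some $B\ge1$ and all $f\in\mathcal F$, the quantities $|u_f|$, $|\nabla u_f|$ and $\|\nabla^2u_f\|_{\rm op}$ are at most $B$.

**Assumption II.3.** For the desired accuracy $\epsilon\in(0,1]$, a number $K\ge n$ satisfies $\pi\{g:\|g-f\|_\infty\le\epsilon\}\ge e^{-K}$ for all $f\in\mathcal F$.

**Assumption II.4.** $\mathbb E\,H(\mu_D)\le\kappa n$ for some $\kappa\ge1$.

Assumptions II.1–II.3 are in force throughout Section III. They hold for fully connected networks of any depth with smooth activations and a linear output, when $\pi$ is uniform on a centered parameter ball. Indeed, rotating the first layer and negating the last are isometries of that ball. With $p$ parameters, radius $r$ and parameter Lipschitz constant $G$, one may take $K=\max\{n,\,p\log(2rG/\epsilon)\}$.

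Assumption II.4 can always be enforced. Perturbing the initial features once, uniformly over a cap of small radius $s$, gives $\kappa=O(\log(1/s))$.

**Soft-optimal critics.** At temperature $\tau>0$, define
$$\rho(df)\propto e^{J(f)/\tau}\pi(df),\qquad V(\mu,\mu')=\tau\log\mathbb E_\pi e^{J/\tau}=\max_{\rho'}\big\{\mathbb E_{\rho'}J-\tau\,\mathrm{KL}(\rho'\|\pi)\big\}.\tag{1}$$
The maximum is attained at $\rho$, which is the equilibrium law of a critic trained by Langevin dynamics. Descending $V$ amounts to gradient reversal against this critic. Restricting the expectation in (1) to the ball in Assumption II.3 gives
$$V\le\mathrm{Adv}\le V+3\epsilon\qquad\text{when }\tau=\epsilon/K.\tag{2}$$

**Problem II.5 (Global alignment).** Do local gradient updates make $\mathrm{Adv}$ small, on seen and unseen domains, while keeping $H$ bounded?

## III. Alignment Analysis

### A. Entropy Production

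A gradient step on the representation is a residual layer followed by normalization:
$$T_{h,u}(z)=\frac{z-h\nabla u(z)}{|z-h\nabla u(z)|}.$$

**Lemma III.1.** *Let $u$ be smooth with $|\nabla u|,\|\nabla^2u\|_{\rm op}\le B$, and let $0<hB\le1/2$. Then $T_{h,u}$ is a diffeomorphism, and*
$$H\big((T_{h,u})_\#\mu\big)\le H(\mu)+h\,\mu(\Delta u)+\tfrac32nh^2B^2 .$$

Suppose that both domains take such a step against $f\sim\rho$. To first order, their total entropy increases by $hP$, where
$$P(\mu,\mu')=-\mathbb E_{f\sim\rho}\big[\mu(\Delta u_f)+\mu'(\Delta u_{-f})\big].$$
Neither term has a definite sign. Our central inequality states that their sum does, and that it controls the mismatch.

**Theorem III.2.** *For all probability measures $\mu,\mu'$ on $\mathcal R$, with $V_+=\max(V,0)$,*
$$V_+(\mu,\mu')^2\le\frac{36B^2}{n^2\tau}\,P(\mu,\mu').$$

The reason is that rotating both domains has the same effect as rotating the critic. A well-trained critic loses payoff when rotated, so the payoff has negative average curvature in the representations.

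> A critic that can distinguish two moving domains forces their total entropy to increase.

### B. Source-domain Alignment

Consider a shared encoder with weights $\omega$. Let $Z(\omega)=(z_j(\omega))_j$ list its training representations, and assume that $Z$ is $C^2$. Partition the training set into groups of at least $N$ points, with empirical representation laws $\hat\mu_i$. The groups may be domains, or domain–class cells for conditional matching. For any nonempty list of pairs of distinct groups, let
$$\mathcal L(\omega)=\operatorname*{avg}_j\ \ell_j(z_j)+\lambda\operatorname*{avg}_{(i,i')}V(\hat\mu_i,\hat\mu_{i'}).$$
Here $\ell_j\in C^2(\mathcal R)$ is the task loss of example $j$ under the current classifier. Assume that $\Delta\ell_j\le\gamma n$ with $\gamma\ge0$.

**Theorem III.3.** *Suppose that $\nabla\mathcal L(\omega)=0$, that $\nabla^2\mathcal L(\omega)\succeq0$, and that the derivative of $Z$ at $\omega$ is onto. Then*
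$$\operatorname*{avg}_{(i,i')}V_+(\hat\mu_i,\hat\mu_{i'})^2\le\frac{36B^2}{n\tau}\Big(\frac\gamma\lambda+\frac{2B^2}{n\tau N}\Big).$$
*In particular, the average of $\mathrm{Adv}(\hat\mu_i,\hat\mu_{i'})$ is at most $4\epsilon$ whenever*
$$\tau=\frac\epsilon K,\qquad\lambda\ge\frac{72\gamma B^2K}{n\epsilon^3},\qquad N\ge\frac{144B^4K^2}{n^2\epsilon^4}.$$

The derivative is onto if, for example, the encoder ends with a linear layer and normalization, and the training inputs to that layer are linearly independent. No distributional assumption is needed.

> For overparameterized encoders, local minima of the adversarial objective are approximately aligned.

Theorem III.3 concerns the training sample, and it does not exclude collapse. The next result addresses both points.

### C. Target-domain Alignment

We now grow the encoder of each domain by gradient layers.

**Definition III.4.** A *matching scheme* is a sequence of random pairs $(\mu_t,\mu_t')$, the laws of a tracked domain and of its current partner. Given the pair, round $t$ proceeds as follows:

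1. Draw $b$ independent points from each law.
2. Sample $f_t$ from the law $\rho$ in (1) for the two empirical measures.
3. Set $\mu_{t+1}=(T_{h,u_{f_t}})_\#\mu_t$.

The scheme is *symmetric* if $(\mu_t,\mu_t')$ and $(\mu_t',\mu_t)$ have the same distribution for every $t$.

There are two main examples.

*Fixed source domains.* In every round, each of $m\ge2$ domains picks a uniformly random partner and takes a step. Tracking a uniformly random domain gives a symmetric scheme.

*Unseen domains.* Training stores reference batches $S_0,\dots,S_{T-1}$. To *adapt* a domain for $t$ rounds, we run rounds $s=0,\dots,t-1$ with fresh unlabeled points from that domain, using $S_s$ as the partner's batch. The batch $S_t$ is produced by drawing an independent source domain from $\nu$, adapting it for $t$ rounds, and encoding $b$ fresh points.

The tracked domain is a further independent draw from $\nu$. It is adapted at test time and has no influence on training. Given $S_0,\dots,S_{t-1}$, its law and that of its partner are i.i.d., so this scheme is symmetric too.

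**Theorem III.5.** *For every symmetric scheme with $\mathbb EH(\mu_0)\le\kappa n$ and $hB\le1/2$,*
$$\frac1T\sum_{t<T}\mathbb E\,V_+(\mu_t,\mu_t')^2\le\frac{36B^2}{n\tau}\Big(\frac{2\kappa}{hT}+3hB^2+\frac{4B^2}{\tau b}\Big).\tag{3}$$
*Consequently, for $\tau=\epsilon/K$ there are choices of $h$ and of*
$$T=O\Big(\frac{\kappa B^6K^2}{n^2\epsilon^6}\Big),\qquad b=O\Big(\frac{B^4K^2}{n\epsilon^4}\Big)$$
*such that a uniformly random depth $t<T$ satisfies*
$$\mathbb E\,\mathrm{Adv}(\mu_t,\mu_t')\le4\epsilon,\qquad\mathbb E\,H(\mu_t)\le4\kappa n .$$

All layers are invertible, so no information about the label is lost within a domain. Bound (3) persists as $h\to0$ and $b\to\infty$ with $hT$ fixed, so it does not rely on sampling noise.

We now relate this result to the quantities in [3]. Use the unseen-domain scheme with the linear payoff and the parameters above.

- Let $\mathcal T$ denote all training randomness, including the depth.
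- Let $\tilde D$ be the test domain together with its adapted encoder, and let $R$ be a fresh representation from it.
- Write $L_{\tilde D}(\psi)$ for the risk of a classifier $\psi$ on $\tilde D$, and put $L(\psi)=\mathbb E[L_{\tilde D}(\psi)\mid\mathcal T]$.

**Corollary III.6.** *Under Assumption II.4, the following hold.*

*(i) Suppose the loss $\ell$ is symmetric and obeys the triangle inequality. Let $\psi,f^*$ be classifiers determined by $\mathcal T$ with $\ell(\psi(\cdot),f^*(\cdot))\in\mathcal F$. Then*
$$\mathbb E\,|L_{\tilde D}(\psi)-L(\psi)|\le4\epsilon+2\,\mathbb EL(f^*).$$

*(ii) Let $\beta>0$, and suppose $\mathcal F$ contains $k_w(z)=e^{\beta(w\cdot z-1)}$ for all $w\in\mathcal R$. Let $\tilde R$ have conditional density proportional to $w\mapsto k_w(R)$. Then*
$$I(\tilde R;D\mid\mathcal T)\le4e^{2\beta}\epsilon .$$

> Exchangeability carries alignment from the source domains to unseen domains.

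Symmetry cannot be dropped. Appendix D gives a frozen partner against which the limiting dynamics never aligns.

## IV. Distribution Matching without Oracles

Theorem III.5 assumes that the critic can be sampled from its equilibrium law. We next treat two explicit algorithms on $m$ source domains.

### A. Simultaneous Gradient Reversal

Let $k(z,z')=\sum_{l\ge1}c_lG_l(z\cdot z')$ be a smooth kernel. Here $G_l$ are the Gegenbauer polynomials with $G_l(1)=1$, and $c_l\ge0$ with $\sum_lc_l\le1$. Suppose that every $f$ in its reproducing kernel Hilbert space $\mathcal H$ satisfies $|\nabla f|,\|\nabla^2f\|_{\rm op}\le B\|f\|_{\mathcal H}$.

The Gaussian kernel $e^{-\beta|z-z'|^2/2}$, minus its spherical mean, qualifies with $B=1+3\beta$. Subtracting that constant does not change the maximum mean discrepancy (MMD).

The critic $g\in\mathcal H^m$ outputs one score per domain. Its payoff on domain $i$ is $q(g(z),i)$, where $q$ is either of
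$$q(s,i)=s_i-\log\Big(\frac1m\sum_je^{s_j}\Big),\qquad q(s,i)=s_i-\frac1m\sum_js_j .$$
Start from $g_0=0$. At step $t$, draw one uniform index $i_t$ and one point $Z_t\sim\mu_t^{i_t}$. Then update both players simultaneously:
$$\begin{aligned}g_{t+1}&=g_t+rh_t(\xi_t-\alpha g_t),&\xi_t&=\nabla q(g_t(Z_t),i_t)\,k(Z_t,\cdot),\\ \mu_{t+1}^i&=(T_{h_t,u_t^i})_\#\mu_t^i,&u_t^i&=q(g_t(\cdot),i).\end{aligned}\tag{4}$$
The weight decay $\alpha>0$ and the learning-rate ratio $r>0$ are arbitrary. Let $\bar\mu_t=\frac1m\sum_i\mu_t^i$ and $\bar H_t=\frac1m\sum_iH(\mu_t^i)$.

**Theorem IV.1.** *There are $h_*,C>0$, depending only on $B,\alpha,r$, with the following property. If $\bar H_0\le\kappa n$ with $\kappa\ge1$, and the deterministic steps satisfy $0<h_t\le h_*$, then*
$$\sum_{t<T}h_t\,\mathbb E\Big[\frac1m\sum_i\mathrm{MMD}^2(\mu_t^i,\bar\mu_t)\Big]\le Cm\Big(\kappa+\sum_{t<T}h_t^2\Big),\qquad\mathbb E\bar H_T\le n\Big(\kappa+C\sum_{t<T}h_t^2\Big).$$
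*If also $\sum h_t=\infty$, $\sum h_t^2<\infty$ and all $c_l>0$, then the Wasserstein distances $W_1(\mu_t^i,\mu_t^j)$ tend to zero almost surely.*

Constant steps of order $\sqrt{\kappa/T}$ give a time-averaged squared MMD of order $m\sqrt{\kappa/T}$, in any dimension. The single-batch obstruction of [3, Theorem IV.1] therefore does not prevent matching over repeated batches, even of size one.

### B. Per-sample Distribution Matching

PDM [3] sorts each coordinate within each domain and pulls the sorted values toward their average over domains. In fixed coordinates it cannot detect differences in correlation. We therefore draw a fresh Haar-random orthonormal basis of $\mathbb R^n$ at each step.

For a basis vector $\theta$, let $F_i$ and $Q_i$ be the distribution and quantile functions of $\theta\cdot X^i$, where $X^i\sim\mu_t^i$. Put $\bar Q=\frac1m\sum_iQ_i$. The population PDM step, of size $h\in(0,1]$, transforms this coordinate in domain $i$ by
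$$s\mapsto(1-h)s+h\,\bar Q(F_i(s)).\tag{5}$$
Let $SW_2^2$ denote the average of the squared one-dimensional 2-Wasserstein distance over all directions.

**Theorem IV.2.** *Suppose the initial laws have densities, finite differential entropies, and $v_0=\frac1{mn}\sum_i\mathbb E|X^i|^2<\infty$. Then their average differential entropy never decreases, their average second moment never increases, and*
$$\sum_{t\ge0}\mathbb E\Big[\frac1{m^2}\sum_{i,j}SW_2^2(\mu_t^i,\mu_t^j)\Big]\le\frac{2v_0}h .$$
*In particular, all pairwise sliced distances tend to zero almost surely.*

## V. Related Works

**Fixed targets.** Sliced matching converges to an isotropic Gaussian [5], [6], and rates are known for Gaussian inputs [7]. Kernel flows are understood globally for the uniform target [8] and for the Coulomb kernel [9]. Other results add noise or jumps [11], [12], or optimize particle weights in one dimension [10]. The counterexample in [13] shows that convergence as in Theorem IV.2 fails for the fixed-target sliced flow.

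**Adversarial training.** Stability analyses of gradient reversal and of generative adversarial networks are local [14], [15]. Global results for mean-field games use noise or reweighting in both players [16], and the landscape analysis of [17] uses unrestricted critics. To our knowledge, Section III gives the first polynomial global guarantees for gradient-based alignment that cover both general distributions and general smooth critic architectures.

**Entropy methods.** The closest arguments are those for special targets [5], [6], [8] and the entropy estimate for two species of dislocations [18]. Exchanging an entropy derivative with a heat-flow derivative is the flow-interchange idea of [19]. Excluding minima through the trace of the Hessian is Earnshaw's argument, used for neural networks in [20]. The new ingredients here are Theorem III.2, its combination with exchangeability, and the Lyapunov function (10) for simultaneous updates.

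**Algorithmic components.** Gradient layers appear in [21], alignment through sliced barycenters in [22], and the use of unlabeled test-domain data in [23]. The stability of Gibbs sampling is standard [24].

## VI. Conclusion

When domains are matched symmetrically, any detectable mismatch produces entropy. Entropy is bounded, so the mismatch cannot persist, and the same mechanism prevents collapse.

The results have the following limits.

- Theorem III.3 treats a shared encoder, but the convergence theorems use domain-dependent layers. Unseen domains need unlabeled data.
- Theorem III.5 counts calls to a critic sampler, which may be expensive for deep networks.
- Our bound on mutual information requires a noisy readout and is exponential in its precision $\beta$. We have not proved that the noiseless $I(R;D)$ tends to zero.
- We do not control $L^*$, which marginal alignment alone cannot control [25], and we do not analyze gradient matching.

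## Appendix A: Prerequisite Definitions and Lemmas

Let $A$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$.

**Lemma A.1.** *For smooth $u$ and $z\in\mathcal R$,*
$$\sum_A\frac{d^2}{ds^2}u(e^{sA}z)\Big|_{s=0}=\Delta u(z),\qquad\sum_A(\nabla u(z)\cdot Az)^2=|\nabla u(z)|^2 .$$

The first identity is the standard angular-momentum formula for the spherical Laplacian. The second is Lagrange's identity, using $z\cdot\nabla u(z)=0$.

**Lemma A.2.** *For smooth $u$, the mean-zero solution of $-\Delta\phi=u-\sigma(u)$ satisfies $\|\nabla\phi\|_\infty\le\|\nabla u\|_\infty/(n-2)$.*

*Proof.* The sphere has Ricci curvature $n-2$. The Bakry–Émery gradient estimate [26] therefore gives $\|\nabla e^{s\Delta}u\|_\infty\le e^{-(n-2)s}\|\nabla u\|_\infty$. Apply this to $\phi=\int_0^\infty e^{s\Delta}(u-\sigma(u))\,ds$. ∎

**Lemma A.3.** *If $\rho_1\propto e^G\rho_0$, then $|\mathbb E_{\rho_1}F-\mathbb E_{\rho_0}F|\le\|F\|_\infty\|G\|_\infty$.*

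*Proof.* For $\rho_s\propto e^{sG}\rho_0$, we have $\frac d{ds}\mathbb E_{\rho_s}F=\mathrm{Cov}_{\rho_s}(F,G)$. Integrate over $s\in[0,1]$. ∎

## Appendix B: Omitted Proofs in Section III

### A. Proof of Lemma III.1

Put $v=-h\nabla u$ and $F(z)=z+v(z)$. In an orthonormal tangent frame $e_1,\dots,e_{n-1}$ at $z$,
$$\partial_jF=e_j+\nabla_jv-(v\cdot e_j)z .$$
The Jacobian of $F/|F|$ is $\det[F,\partial_1F,\dots,\partial_{n-1}F]/|F|^n$. Computed in the basis $(z,e_1,\dots,e_{n-1})$, it equals
$$\mathrm{Jac}=\frac{\det\begin{pmatrix}1&-v^\top\\ v&I+\nabla v\end{pmatrix}}{(1+|v|^2)^{n/2}}=\frac{\det(I-h\nabla^2u+vv^\top)}{(1+|v|^2)^{n/2}}>0 .$$
Hence $T_{h,u}$ is a local diffeomorphism of a compact, simply connected manifold to itself, and so it is a diffeomorphism.

Removing $vv^\top$ can only decrease the determinant. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$\log\mathrm{Jac}\ge-h\Delta u-\tfrac32nh^2B^2 .$$
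The claim follows from the change of variables $H((T_{h,u})_\#\mu)=H(\mu)-\mu(\log\mathrm{Jac})$. ∎

### B. Proof of Theorem III.2

For a function $F$ on $\mathcal F$, define
$$\partial_AF(f)=\frac d{ds}F(f\circ e^{sA})\Big|_{s=0},\qquad\partial F=(\partial_AF)_A .$$
By Assumption II.1, a sample from $\pi$ can be written as $f\circ Q$, with $f\sim\pi$ and an independent Haar rotation $Q$. Integrating by parts in $Q$ and then averaging over $f$ gives
$$-\mathbb E_\rho\sum_A\partial_A^2F=\frac1\tau\,\mathbb E_\rho\langle\partial F,\partial J\rangle .\tag{6}$$
In both uses below, $F$ is smooth along rotation orbits and the integrands are bounded.

*First use.* By Lemma A.1, $\sum_A\partial_A^2J(f)=\mu(\Delta u_f)+\mu'(\Delta u_{-f})$. Taking $F=J$ in (6) yields
$$P=\frac1\tau\,\mathbb E_\rho|\partial J|^2\ge0.\tag{7}$$

*Second use.* Let $\phi_f$ be the solution in Lemma A.2 for $u_f$, and put
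$$W(f)=\mu(\phi_f)+\mu'(\phi_{-f}).$$
By uniqueness, $\phi_{f\circ Q}=\phi_f\circ Q$. Lemmas A.1 and A.2 then give $|\partial W|\le2B/(n-2)$ and
$$-\sum_A\partial_A^2W(f)=J(f)-\sigma(u_f+u_{-f})\ge J(f).$$
The inequality holds because $a(x)+a(-x)\le0$ by concavity.

Now apply (1), then (6) with $F=W$, and then Cauchy–Schwarz together with (7):
$$V\le\mathbb E_\rho J\le\frac1\tau\,\mathbb E_\rho\langle\partial W,\partial J\rangle\le\frac{2B}{n-2}\sqrt{\frac P\tau}.$$
Since $n-2\ge n/3$, the theorem follows. ∎

### C. Proof of Theorem III.3

Write $\mathcal L=\Phi\circ Z$, where $\Phi$ is defined on a product of spheres. Since $dZ$ is onto, $\nabla\mathcal L=0$ implies $\nabla\Phi=0$. Hence $\nabla^2\mathcal L=dZ^\top\,\nabla^2\Phi\,dZ$. It follows that $\nabla^2\Phi\succeq0$, and so $\sum_j\Delta_{z_j}\Phi\ge0$.

For one pair of groups, differentiating (1) twice gives
$$\sum_j\Delta_{z_j}V=\mathbb E_\rho\sum_j\Delta_{z_j}J+\frac1\tau\sum_j\operatorname{tr}\mathrm{Cov}_\rho(\nabla_{z_j}J)\le-P+\frac{2B^2}{\tau N}.$$
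Indeed, a point in a group of size $N'\ge N$ has $|\nabla_{z_j}J|\le B/N'$.

The task loss contributes at most $\gamma n$ to the total Laplacian. Therefore
$$\operatorname*{avg}_{(i,i')}P(\hat\mu_i,\hat\mu_{i'})\le\frac{\gamma n}\lambda+\frac{2B^2}{\tau N}.$$
Theorem III.2 gives the first claim. Under the stated conditions on $\tau,\lambda,N$, its right side is at most $\epsilon^2$. Jensen's inequality and (2) give the second claim. ∎

### D. Proof of Theorem III.5

Fix a round $t$, and let $\hat\mu,\hat\mu'$ be its two empirical measures.

*From the batch to the population.* Condition on $(\mu_t,\mu_t')$, and let $Z'\sim\mu_t$ be independent of the batches. Let $\rho^{(1)}$ be the critic law obtained when the first point of $\hat\mu$ is replaced by $Z'$. Since the points of the batch and $Z'$ are i.i.d.,
$$\mathbb E\,\mu_t(\Delta u_{f_t})-\mathbb E\,\hat\mu(\Delta u_{f_t})=\mathbb E\big[\mathbb E_\rho\Delta u_f(Z')-\mathbb E_{\rho^{(1)}}\Delta u_f(Z')\big].$$
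The replacement changes $J/\tau$ by at most $2B/(\tau b)$, and $|\Delta u_f|\le nB$. By Lemma A.3, the difference above is at most $2nB^2/(\tau b)$.

*Symmetry.* The pair $(\hat\mu,\hat\mu')$ is exchangeable. Swapping its entries replaces $\rho$ by its image under $f\mapsto-f$. Taking full expectations,
$$\mathbb E\,\hat\mu(\Delta u_{f_t})=\mathbb E\,\hat\mu'(\Delta u_{-f_t})=-\tfrac12\,\mathbb EP(\hat\mu,\hat\mu').$$
Lemma III.1 now gives
$$\mathbb EH(\mu_{t+1})\le\mathbb EH(\mu_t)-\frac h2\,\mathbb EP(\hat\mu,\hat\mu')+nh\Big(\frac32hB^2+\frac{2B^2}{\tau b}\Big).\tag{8}$$

*Summation.* By (1), $V$ is a supremum of affine functions of $(\mu,\mu')$, so $V_+^2$ is convex. Jensen's inequality and Theorem III.2 give
$$\mathbb EV_+(\mu_t,\mu_t')^2\le\mathbb EV_+(\hat\mu,\hat\mu')^2\le\frac{36B^2}{n^2\tau}\,\mathbb EP(\hat\mu,\hat\mu').$$
Summing (8) over $t$ and using $H\ge0$ proves (3).

*Parameters.* Put $\Theta=36B^2/(n\tau)=36B^2K/(n\epsilon)$, which is at least $36$. Choose
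$$h=\frac{\epsilon^2}{9B^2\Theta},\qquad b=\Big\lceil\frac{12B^2\Theta}{\tau\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{6\kappa\Theta}{h\epsilon^2}\Big\rceil .$$
These have the stated orders, and $hB\le1/2$. Each of the three terms on the right of (3) is at most $\epsilon^2/3$. Thus $\mathbb EV_+\le\epsilon$ at a uniformly random depth, and (2) gives $\mathbb E\,\mathrm{Adv}\le4\epsilon$.

Finally, (8) and $P\ge0$ show that, for every $t\le T$,
$$\mathbb EH(\mu_t)\le\kappa n+\frac{nhT\epsilon^2}{3\Theta}\le4\kappa n .\qquad∎$$

### E. Proof of Corollary III.6

Let $\mu_{\tilde D}$ be the adapted representation law, and put
$$\bar\mu=\mathbb E[\mu_{\tilde D}\mid\mathcal T],\qquad\delta=\sup_{f\in\mathcal F}|\mu_{\tilde D}(f)-\bar\mu(f)| .$$
At depth $t$, the laws of two independent test domains have the same joint distribution as $(\mu_t,\mu_t')$. Jensen's inequality and Theorem III.5 therefore give $\mathbb E\delta\le4\epsilon$.

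(i) As in [3], [4], the triangle inequality gives
$$|L_{\tilde D}(\psi)-\mu_{\tilde D}(\ell(\psi,f^*))|\le L_{\tilde D}(f^*),$$
and the same holds for $L$ and $\bar\mu$. Hence $|L_{\tilde D}(\psi)-L(\psi)|\le\delta+L_{\tilde D}(f^*)+L(f^*)$. Take expectations.

(ii) The density of $\tilde R$ given $(\tilde D,\mathcal T)$, divided by its density given $\mathcal T$, equals $\mu_{\tilde D}(k_w)/\bar\mu(k_w)$ at $w$. Since $k_w\ge e^{-2\beta}$, this ratio is at most $1+e^{2\beta}\delta$. Therefore
$$I(\tilde R;D\mid\mathcal T)\le I(\tilde R;\tilde D\mid\mathcal T)\le e^{2\beta}\,\mathbb E\delta .\qquad∎$$

## Appendix C: Omitted Proofs in Section IV

### A. Proof of Theorem IV.1

Below, $C$ depends only on $B,\alpha,r$, unmarked norms are those of $\mathcal H^m$, and $\mathbb E_t$ conditions on the past. Both payoffs are concave, with $|\nabla q|\le2$, $\|\nabla^2q\|_{\rm op}\le2$ and $\nabla q(0,i)=e_i-\frac1m\mathbf 1$.

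*A second norm.* On the span of the functions $k(z,\cdot)$, define an inner product by
$$\langle k(z,\cdot),k(z',\cdot)\rangle_\Lambda=-\Delta_zk(z,z')=\sum_{l\ge1}l(l+n-2)\,c_lG_l(z\cdot z').$$
Each $G_l$ is a positive semidefinite kernel, so
$$\|f\|_\Lambda^2\ge(n-1)\|f\|_{\mathcal H}^2,\qquad\langle f,k(z,\cdot)\rangle_\Lambda=-\Delta f(z),\qquad\|k(z,\cdot)\|_\Lambda^2\le nB .$$
Extend this inner product componentwise to $m$-tuples.

We have $\|\xi_t\|\le2$ and $\|\xi_t\|_\Lambda\le2\sqrt{nB}$. If $r\alpha h_*\le1$, then $g_{t+1}$ is a convex combination of $g_t$ and $\xi_t/\alpha$. Hence $\|g_t\|\le2/\alpha$ and $\|g_t\|_\Lambda\le2\sqrt{nB}/\alpha$.

It follows that $|\nabla u_t^i|\le2B\|g_t\|$ and $\|\nabla^2u_t^i\|_{\rm op}\le C$. Lemma III.1 therefore applies when $h_*$ is small enough.

*The Lyapunov function.* Concavity of $q$ gives $\Delta u_t^i\le\nabla q(g_t,i)\cdot\Delta g_t$. By Lemma III.1,
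$$\bar H_{t+1}\le\bar H_t-h_t\,\mathbb E_t\langle g_t,\xi_t\rangle_\Lambda+Cnh_t^2 .\tag{9}$$
The critic update gives
$$\frac{\|g_{t+1}\|_\Lambda^2}{2r}\le\frac{\|g_t\|_\Lambda^2}{2r}+h_t\langle g_t,\xi_t\rangle_\Lambda-\alpha h_t\|g_t\|_\Lambda^2+Cnh_t^2 .$$
The cross terms cancel in conditional expectation. With $\mathcal E_t=\bar H_t+\|g_t\|_\Lambda^2/(2r)\ge0$, we obtain
$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\alpha(n-1)h_t\|g_t\|^2+Cnh_t^2 .\tag{10}$$
Summing (10) proves the bound on $\mathbb E\bar H_T$, and also
$$\sum_{t<T}h_t\,\mathbb E\|g_t\|^2\le C\Big(\kappa+\sum_{t<T}h_t^2\Big).\tag{11}$$

*From the critic to the mismatch.* Let
$$M_t=\mathbb E_t\big[\nabla q(0,i_t)\,k(Z_t,\cdot)\big].$$
Its $j$th component is $\frac1m\int k(z,\cdot)\,d(\mu_t^j-\bar\mu_t)(z)$. Therefore
$$m\|M_t\|^2=\frac1m\sum_j\mathrm{MMD}^2(\mu_t^j,\bar\mu_t).$$
Smoothness of $q$ gives $\|\mathbb E_t\xi_t-M_t\|\le2\|g_t\|$.

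Each point moves a geodesic distance of at most $2Bh_t\|g_t\|$, and $z\mapsto k(z,\cdot)$ is $B$-Lipschitz. Thus
$$\|M_{t+1}-M_t\|\le4B^2h_t\|g_t\| .\tag{12}$$
Because the updates are simultaneous, $M_{t+1}$ is determined before $(i_t,Z_t)$ is drawn. Expanding (4) and applying Young's inequality,
$$\begin{aligned}\mathbb E_t\langle g_{t+1},M_{t+1}\rangle-\langle g_t,M_t\rangle&\ge rh_t\|M_t\|^2-Ch_t\|g_t\|\,\big(\|M_t\|+\|g_t\|\big)\\&\ge\tfrac r2h_t\|M_t\|^2-Ch_t\|g_t\|^2 .\end{aligned}$$
We have $|\langle g_t,M_t\rangle|\le4/\alpha$. Summing and using (11) proves the MMD bound.

*Almost sure convergence.* Under the additional hypotheses, $\sum_th_t\|M_t\|^2<\infty$ almost surely. Suppose that $\|M_t\|\ge2\delta>0$ infinitely often. By (12) and $\sum h_t=\infty$, each such time starts a finite stretch of total step length at least $\delta/C$ on which $\|M\|\ge\delta$. This contradicts the convergence of the sum. Hence $M_t\to0$.

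When all $c_l>0$, MMD metrizes weak convergence on the compact sphere, as does $W_1$. The two metrics are then uniformly equivalent on the compact space of probability measures. This proves the last claim. ∎

### B. Proof of Theorem IV.2

*Second moments.* After the step (5), the coordinate $\theta\cdot X^i$ has quantile function $\bar Q+(1-h)(Q_i-\bar Q)$. Its second moment, averaged over $i$, therefore decreases by
$$h(2-h)\,\frac1m\sum_i\int_0^1(Q_i-\bar Q)^2=\frac{h(2-h)}{2m^2}\sum_{i,j}\int_0^1(Q_i-Q_j)^2 .$$
Each basis vector is uniform on the sphere and independent of the past. Average over the basis, take expectations, and sum over $t$. Since $2-h\ge1$, this gives the stated bound.

*Entropy.* Let $p_i$ be the density of $\theta\cdot X^i$. For almost every $s\in(0,1)$, we have $Q_i'(s)=1/p_i(Q_i(s))\in(0,\infty)$.

On a set of full measure for this coordinate, $Q_i\circ F_i$ is the identity. The map (5) is therefore strictly increasing on that set. For almost every $s$, its derivative at $Q_i(s)$ is
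$$1-h+h\,\frac{\bar Q'(s)}{Q_i'(s)}\ \ge\ \frac1m .$$
By the area formula, the updated laws have densities. Each coordinate contributes the following amount to the change in average entropy:
$$\int_0^1\frac1m\sum_i\log\Big(1-h+h\frac{\bar Q'}{Q_i'}\Big)\,ds\ \ge\ h\int_0^1\Big(\log\bar Q'-\frac1m\sum_i\log Q_i'\Big)\,ds\ \ge\ 0 .$$
Both inequalities follow from concavity of the logarithm.

Each entropy remains finite, by the lower bound on the derivative and the upper bound on the second moments. The argument can therefore be iterated. ∎

## Appendix D: Further Discussions

**A frozen domain creates traps.** Take $n=3$ and the linear payoff. Let $\pi$ be uniform on the class of degree-four spherical harmonics with $\|f\|_\infty\le1$. Fix a unit vector $e$, and write
$$p(z)=\tfrac18\big(35(e\cdot z)^4-30(e\cdot z)^2+3\big).$$
Let $\mu_0$ be uniform on the band $|e\cdot z|\le1/2$. Let the frozen law $\mu'$ be uniform on a cap around $e$ that is small enough for $\mu'(p)\ge7/8$. Both laws have finite entropy.

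Consider the mean dynamics $\dot z=-\mathbb E_\rho\nabla f(z)$, applied to $\mu_t$ only. It preserves axial symmetry, so $\mathbb E_\rho f=-c_tp$ for some scalar $c_t$. Moreover,
$$c_t\big(\mu'(p)-\mu_t(p)\big)=\mathbb E_\rho J\ge V\ge\mathbb E_\pi J=0 .$$
On the band, $p\le3/8$ and $\nabla p$ points toward the equator. Hence $c_t\ge0$, and the band is invariant. It follows that $\mathrm{Adv}(\mu_t,\mu')\ge1/2$ for all times and all temperatures.

**The uniform law is not a hidden target.** With the linear payoff, $\mu=\mu'$ gives $\rho=\pi$ and zero mean velocity. Every common law is therefore stationary for the mean dynamics. The measure $\sigma$ enters only through the analysis.

## References

[1] Y. Ganin et al., "Domain-adversarial training of neural networks," *JMLR*, 2016.

[2] H. Li, S. J. Pan, S. Wang, and A. C. Kot, "Domain generalization with adversarial feature learning," *CVPR*, 2018.

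[3] Y. Dong, T. Gong, H. Chen, S. Song, W. Zhang, and C. Li, "How does distribution matching help domain generalization: An information-theoretic analysis," arXiv:2406.09745.

[4] S. Ben-David et al., "A theory of learning from different domains," *Machine Learning*, 2010.

[5] F. Pitié, A. Kokaram, and R. Dahyot, "Automated colour grading using colour distribution transfer," *Computer Vision and Image Understanding*, 2007.

[6] G. Cozzi and F. Santambrogio, "Long-time asymptotics of the sliced-Wasserstein flow," arXiv:2405.06313.

[7] G. Thurin, C. Boyer, and K. Nadjahi, "Convergence rates for distribution matching with sliced optimal transport," arXiv:2602.10691.

[8] Z. Lin and P. Rigollet, "Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies," arXiv:2609.27008.

[9] L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real, "Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies," preprint, 2026.

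[10] T. J. Logarajah, J. Knoblauch, and L. Sharrock, "On the optimisation landscape of overparameterised weighted MMD," arXiv:2610.19861.

[11] M. Arbel, A. Korba, A. Salim, and A. Gretton, "Maximum mean discrepancy gradient flow," *NeurIPS*, 2019.

[12] A. Desai, J. Liu, S. Roplekar, and M. Rosenzweig, "A jump-modified Wasserstein gradient flow for maximum mean discrepancy with energy kernels," arXiv:2610.29007.

[13] "Smooth and stable spurious critical points of the sliced-Wasserstein loss," arXiv:2612.44910.

[14] D. Acuna, M. T. Law, G. Zhang, and S. Fidler, "Domain adversarial training: A game perspective," *ICLR*, 2022.

[15] L. Mescheder, A. Geiger, and S. Nowozin, "Which training methods for GANs do actually converge?" *ICML*, 2018.

[16] C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna, "A mean-field analysis of two-player zero-sum games," *NeurIPS*, 2020.

[17] R. Sun, T. Fang, and A. Schwing, "Towards a better global loss landscape of GANs," *NeurIPS*, 2020.

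[18] M. Cannone, A. El Hajj, R. Monneau, and F. Ribaud, "Global existence for a system of non-linear and non-local transport equations describing the dynamics of dislocation densities," *Arch. Ration. Mech. Anal.*, 2010.

[19] D. Matthes, R. McCann, and G. Savaré, "A family of nonlinear fourth order equations of gradient flow type," *Comm. Partial Differential Equations*, 2009.

[20] R. Panigrahy, A. Rahimi, S. Sachdeva, and Q. Zhang, "Convergence results for neural networks via electrodynamics," *ITCS*, 2018.

[21] A. Nitanda and T. Suzuki, "Gradient layer: Enhancing the convergence of adversarial training for generative models," *AISTATS*, 2018.

[22] Z. Zhou, Z. Gong, P. Ravikumar, and D. I. Inouye, "Iterative alignment flows," arXiv:2104.07232.

[23] G. Blanchard, A. A. Deshmukh, U. Dogan, G. Lee, and C. Scott, "Domain generalization by marginal transfer learning," *JMLR*, 2021.

[24] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

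[25] H. Zhao, R. Tachet des Combes, K. Zhang, and G. Gordon, "On learning invariant representations for domain adaptation," *ICML*, 2019.

[26] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
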